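# On the block maxima method in extreme value theory: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block maxima (BM) method is usually justified by a domain of attraction condition and a second-order condition, as is the peaks-over-threshold (POT) method. We determine what the BM method actually requires when probability weighted moment (PWM) estimators are used.

The first condition is necessary. For an arbitrary distribution, the shape estimator converges to $\gamma<1$ if and only if the distribution is attracted to $G_\gamma$. In particular, convergence of one number, the L-skewness of the sample maximum, characterizes these domains of attraction.

The second condition is far from necessary, and this separates the two methods. Every rate $n^{-\alpha}$, $\alpha\le 1/3$, attained by the POT estimator is attained by the BM estimator. The converse fails already for rounded data, and BM can be almost $\sqrt n$-consistent where POT converges logarithmically. We find the exact logarithmic exponent of the worst case. For $\gamma\le0$ it is expressed through the irrationality exponent of $\log3/\log2$.

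## 1. Introduction

The *block maxima* (BM) method cuts a sample of size $n$ into $k$ blocks of length $m$. It fits the distribution $G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$, with a location and a scale, to the $k$ maxima. The *peaks-over-threshold* (POT) method fits a generalized Pareto distribution to the excesses of the $k$ largest observations.

Neither model is exact. Ferreira and de Haan (2015) justified the BM method, for the PWM estimators of Hosking, Wallis and Wood (1985), under two assumptions. The distribution $F$ must lie in the domain of attraction $\mathcal D(G_\gamma)$, and it must satisfy a second-order condition. These are also the customary assumptions for POT, and the methods were compared on that common ground. Dombry and Ferreira (2019) did the same for maximum likelihood.

In this framework the two methods have the same rate of convergence, unless one of them is faster than $n^{-1/3}$ [Drees, de Haan and Li (2003), Bücher and Zhou (2021)]. Later treatments of the PWM estimator use couplings [Bobbia, Dombry and Varron (2021)] or conditions on the bias of the moments [Bücher and Zanger (2023), Bücher and Staud (2024)]. All of them assume a domain of attraction and give sufficient conditions.

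Here we ask which conditions are necessary. The answers are as follows.

- With no assumption on $F$, not even a finite mean, the BM estimator converges to $\gamma<1$ if and only if $F\in\mathcal D(G_\gamma)$. This remains true for rapidly mixing sequences with a positive extremal index.
- The exact condition for asymptotic normality involves expected maxima only. It is much weaker than a second-order condition on quantiles.
- Down to $n^{-1/3}$, BM attains every regular rate that POT attains. It can be polynomially faster, as it is for rounded data. In the extreme case it is almost $\sqrt n$-consistent while POT is logarithmic.

Thus the agreement of the rates in earlier comparisons was a consequence of assuming the second-order condition.

The closest precedent for the first result is the theorem of Mason (1982) that consistency of the Hill estimator characterizes regularly varying tails. Ghosh and Resnick (2011) gave converses for the mean excess plot. We know of no earlier converse for a BM estimator. Analytically our theorem is Mercerian [Bingham, Goldie and Teugels (1987), Chapter 5]. Incommensurable scales were used in that theory by Bingham and Inoue (2000).

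Matsui, Mikosch and Tafakori (2013) showed that rounding harms the Hill estimator. Logarithmic remainders, and oscillating examples that attain them, are classical for Laplace transforms [Korevaar (2004), Chapter VII]. The link between irrationality exponents and zeros of exponential sums appears in Flajolet, Roux and Vallée (2010).

Section 2 gives the exact conditions for the BM method. Section 3 compares it with POT. The proofs are in Section 4.

## 2. The estimators and their properties

Let $X_1,X_2,\dots$ be i.i.d. with a nondegenerate distribution function $F$. Call $k=k_n$ *admissible* if it is nondecreasing, $k\to\infty$, and $m=\lfloor n/k\rfloor$ satisfies $m/\log k\to\infty$. Since $m_{n+1}\le m_n+1$, every large integer then occurs as a block size.

Let $M_1,\dots,M_k$ be the block maxima. Let $T_j$ be the average of $\max(M_{i_1},\dots,M_{i_j})$ over all subsets of size $j$. In the usual PWM notation, $T_j=j\beta_{j-1}$. The estimator $\hat\gamma$ solves
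$$
r(\hat\gamma)=\frac{T_3-T_2}{T_2-T_1},\qquad r(\gamma)=\frac{3^\gamma-2^\gamma}{2^\gamma-1}. \tag{1}
$$
Values at $\gamma=0$ are defined by continuity throughout. The function $r$ has a positive derivative and maps $(-\infty,1)$ onto $(0,1)$. The scale and location estimators are
$$
\hat a=\frac{\hat\gamma\,(T_2-T_1)}{(2^{\hat\gamma}-1)\Gamma(1-\hat\gamma)},\qquad \hat b=T_1+\hat a\,\frac{1-\Gamma(1-\hat\gamma)}{\hat\gamma}.
$$
Convergence of an estimator is understood to include that it is defined with probability tending to one.

Fix $x_0$ with $0<F(x_0)<1$. Since $kF^m(x_0)\to0$, replacing $X_i$ by $\max(X_i,x_0)$ leaves all block maxima unchanged with probability tending to one. We make this replacement from now on.

Put $\Lambda=-\log F$ and $V(t)=\inf\{x:\Lambda(x)\le1/t\}$. Then $F\in\mathcal D(G_\gamma)$ means that, for some positive function $a$,
$$
\frac{V(ty)-V(t)}{a(t)}\to h_\gamma(y):=\frac{y^\gamma-1}{\gamma},\qquad t\to\infty,\ y>0. \tag{2}
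$$
If $EX_1<\infty$, let $\mu(t)$ be the mean of $F^t$, so that $\mu(m)=EM_1$. Define $\gamma_t$ by
$$
r(\gamma_t)=\frac{\mu(3t)-\mu(2t)}{\mu(2t)-\mu(t)}. \tag{3}
$$
The L-skewness of $F^t$, in the sense of Hosking (1990), equals $2r(\gamma_t)-1$.

### 2.1. Consistency

**Theorem 2.1.** *Let $F$ be arbitrary and $\gamma<1$. The following are equivalent.*

1. $F\in\mathcal D(G_\gamma)$.
2. *$EX_1<\infty$ and $\gamma_m\to\gamma$ as $m\to\infty$ through the integers.*
3. *$\hat\gamma\to^P\gamma$ for some admissible sequence.*
4. *$\hat\gamma\to^P\gamma$ for every admissible sequence.*

**Remark 2.1.** The new implications are $2\Rightarrow1$ and $3\Rightarrow1$. If the L-skewness of the sample maximum has a limit in $(-1,1)$, then the normalized maximum converges in law. Stability of the estimated shape in the block size is used in practice as a check of the model [see Belzile and Davison (2026)]. For PWM it is, asymptotically, a complete check.

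**Theorem 2.2.** *Let $(X_i)$ be stationary with marginal $F$. Assume that its strong mixing coefficients satisfy $\alpha(l)=O(l^{-p})$ for every $p$. Assume also that it has an extremal index $\theta>0$, that is,*
$$
\sup_x\Big|P\Big(\max_{i\le m}X_i\le x\Big)-F^{\theta m}(x)\Big|\to0 .
$$
*Let $k$ be admissible with $m\ge n^c$ for some $c>0$, and let $\gamma<1$. Then $\hat\gamma\to^P\gamma$ if and only if $F\in\mathcal D(G_\gamma)$.*

The converse depends on the irrationality of $\log3/\log2$. It fails for the explicit variant $\hat\gamma^*=\log_2\{(T_4-T_2)/(T_2-T_1)\}$ of Ferreira and de Haan (2015, Remark 2.2). It also fails for maximum likelihood.

**Proposition 2.1.** *The distribution with $V(t)=\log t+\frac1{20}\sin(2\pi\log_2t)$ is in no domain of attraction. Yet for i.i.d. data and every admissible sequence, $\hat\gamma^*\to^P0$. The same holds for any maximum likelihood estimator with shape restricted to $[-1/2,1/2]$.*

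### 2.2. Asymptotic normality

From here on the observations are i.i.d. We describe a rate by a positive, nonincreasing, regularly varying function $A$ with $A(t)\to0$, together with an admissible sequence such that
$$
\sqrt k\,A(m)\to1. \tag{4}
$$
For example, $k=\lfloor n^{2\alpha}\rfloor$ with $0<\alpha<1/2$ corresponds to $A(t)=t^{-\alpha/(1-2\alpha)}$.

**Theorem 2.3.** *Let $F$ be arbitrary, let $\gamma<1/2$ and assume (4).*

1. *$\sqrt k(\hat\gamma-\gamma)=O_P(1)$ if and only if $EX_1<\infty$ and $\gamma_m-\gamma=O(A(m))$.*
2. *$\sqrt k(\hat\gamma-\gamma)$ converges in distribution if and only if $EX_1<\infty$ and $(\gamma_m-\gamma)/A(m)$ has a finite limit $\lambda$. The limit law is then $N(\lambda,\sigma^2)$, where $\sigma^2$ is the asymptotic variance for exact $G_\gamma$ samples.*
3. *If $A(t)=t^\rho$ with $-\gamma<\rho<0$, the condition in part 1 is equivalent to $\mu(t)=ct^\gamma+O(t^{\gamma+\rho})$ for some $c>0$.*

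## 3. Theoretical comparison between BM and POT methods

In this section $\gamma<1/2$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics. The POT estimator of Hosking and Wallis (1987) is $\tilde\gamma=(P_n-4Q_n)/(P_n-2Q_n)$, where
$$
P_n=\frac1k\sum_{i=0}^{k-1}(X_{n-i,n}-X_{n-k,n}),\qquad Q_n=\frac1{k}\sum_{i=0}^{k-1}\frac ik(X_{n-i,n}-X_{n-k,n}).
$$
We say that BM *attains* the rate $\delta_n$ at $F$ if $\hat\gamma-\gamma=O_P(\delta_n)$ for some admissible sequence. POT attains it if $\tilde\gamma-\gamma=O_P(\delta_n)$ for some nondecreasing $k\to\infty$ with $k=o(n)$. Each method may use its own deterministic sequence, chosen with knowledge of $F$.

**Condition 3.1 (Second-order bound).** For some positive function $a$,
$$
\sup_{1\le y\le4}\Big|\frac{V(ty)-V(t)}{a(t)}-h_\gamma(y)\Big|=O(A(t)),\qquad t\to\infty .
$$

**Theorem 3.1.** *Let $F\in\mathcal D(G_\gamma)$. Let $A$ and $k$ satisfy (4), with $1/t=O(A(t))$. If POT attains the rate $k^{-1/2}$, with any threshold sequence, then Condition 3.1 holds and BM attains the same rate.*

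This covers the rates $n^{-\alpha}$ with $0<\alpha\le1/3$, and all rates $(\log n)^{-\kappa}$. The restriction $\alpha\le 1/3$ is needed, since for exact Pareto data the BM bias has order $1/m$. The next three theorems show how the reverse implication fails.

### Rounded data

**Theorem 3.2.** *Let $0<\gamma<1/2$. Suppose that $\Lambda$ is regularly varying with index $-1/\gamma$, and is smooth for large $x$ with $x^j\Lambda^{(j)}(x)=O(\Lambda(x))$ for every $j$. Round the observations to the nearest integer.*

1. *Let $k$ be admissible with $m\ge n^c$ for some $c>0$. Then rounding changes $\hat\gamma$, $\hat a/a(m)$ and $\hat b/a(m)$ by $o_P(k^{-1/2})$.*
2. *For the rounded data, POT attains no rate $n^{-\alpha}$ with $\alpha>\gamma/(1+2\gamma)$.*

The hypothesis holds for the Pareto, Fréchet, Burr and Student distributions. For rounded Pareto data with $\gamma=0.1$, BM attains $n^{-1/3}$, whereas POT attains no power better than $n^{-1/12}$.

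### Other weights on the top order statistics

One might hope to repair POT by using smoother weights. Let $J$ be piecewise Lipschitz on $[0,1]$, with finitely many pieces and $J(0)=J(0+)=0$. Put
$$
L_n(J)=\sum_{i=1}^kJ(i/k)(X_{n-i+1,n}-X_{n-i,n}),\qquad \lambda_J(\gamma)=\int_0^1J(s)s^{-\gamma-1}ds .
$$
A *linear POT estimator* is a solution $\bar\gamma$ of
$$
\lambda_{J_2}(\bar\gamma)L_n(J_1)=\lambda_{J_1}(\bar\gamma)L_n(J_2),
$$
where $J_1,J_2$ are linearly independent in $L^1$ and $\lambda_{J_2}(\gamma)\ne0$. Indicator weights give the Pickands estimator. The weights $s$ and $s^2$ give $\tilde\gamma$, up to $O_P(1/k)$.

**Theorem 3.3.** *For every $\alpha<1/2$ there is an $F\in\mathcal D(G_\gamma)$ at which BM attains $n^{-\alpha}$, but no linear POT estimator has error $O_P(n^{-\varepsilon})$ for any $\varepsilon>0$. This holds for all nondecreasing sequences $k=o(n)$ with $k\ge n^c$ for some $c>0$.*

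**Remark 3.1.** The obstruction is that POT weights vanish below the threshold. In contrast, the $i$th largest observation is a block maximum with probability about $e^{-i/k}$. These analytic weights damp fast oscillations of the tail exponentially, which a weight vanishing on a half-line cannot do. So the advantage of BM comes from the lower observations that it retains.

### The largest possible gap

Let $\omega$ be the irrationality exponent of $\log3/\log2$. This is the supremum of those $w$ for which $|\log3/\log2-p/q|<q^{-w}$ has infinitely many rational solutions. One has $2\le\omega<\infty$ [Baker (1975)], and $\omega=2$ is expected. Define
$$
\kappa(\gamma)=\begin{cases}1,&\gamma>0,\\ \min\{1,\,2/(\omega-1)\},&\gamma=0,\\ 1/(2\omega-2),&\gamma<0.\end{cases}
$$

**Theorem 3.4.**

1. *Suppose that BM attains $n^{-\alpha}$ at $F$ for some $\alpha>0$. Then for every $0<\kappa<\kappa(\gamma)$, Condition 3.1 holds with $A(t)=(\log t)^{-\kappa}$, and POT attains $(\log n)^{-\kappa}$.*
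2. *There is an $F\in\mathcal D(G_\gamma)$ at which BM attains $n^{-\alpha}$ for every $\alpha<1/2$, while both conclusions of part 1 fail for every $\kappa>\kappa(\gamma)$.*

*In summary*, the BM estimator attains a rate $n^{-\alpha}$, $\alpha\le1/3$, on a strictly larger class of distributions than the POT estimator. These statements concern fixed distributions and the estimators defined above. They are not minimax statements, and they do not cover procedures that model rounding explicitly.

## 4. Proofs

The letters $c,C$ denote positive constants that may change between lines. The variable $Z$ is unit Fréchet, so $V(tZ)$ has law $F^t$. We write $r=r(\gamma)$. Integrals in $x$ are over $[x_0,\infty)$. Put
$$
D(t)=\int F^t(1-F^t)\,dx,\qquad v(y)=V(e^y)-x_0,
$$
$$
\mathcal Lf(y)=f(y+\log3)-(1+r)f(y+\log2)+rf(y).
$$
If $EX_1<\infty$, then $D(t)=\mu(2t)-\mu(t)$. In that case set $\bar v(y)=Ev(y+\log Z)=\mu(e^y)-x_0$. We have $\bar v(y)\le e^y\int\Lambda\,dx$ and, by (3),
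$$
\mathcal L\bar v(\log t)=\{r(\gamma_t)-r\}D(t). \tag{5}
$$

If $F\in\mathcal D(G_\gamma)$, Potter's bounds give, for every $\delta>0$ and all large $t$,
$$
V(2^{-j}t)-V(2^{-j-1}t)\le Ca(t)2^{-j\gamma+\delta|j|},\qquad j\in\mathbb Z. \tag{6}
$$
Large $j$ cause no difficulty, because $V$ is constant near zero. The left side of (6) is the Lebesgue measure of $\{2^j<t\Lambda\le2^{j+1}\}$.

We begin with five lemmas. The first is a special case of a theorem of Deny (1960); see also Rao and Shanbhag (1994).

**Lemma 4.1.** *Let $\pi$ be a probability measure on $\mathbb R$ whose support is finite and generates a dense subgroup. Let $f\ge0$ be continuous, with $f(y)=\int f(y+s)\pi(ds)$ for all $y$. Then $f$ is a nonnegative combination of those functions $e^{zy}$, $z\in\mathbb R$, for which $\int e^{zs}\pi(ds)=1$.*

We apply it to
$$
\Pi f(y)=\frac{f(y+\log\frac32)+rf(y-\log2)}{1+r}.
$$
The relevant exponents are the real zeros of
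$$
\chi(z)=3^z-(1+r)2^z+r=(2^z-1)\{r(z)-r\},
$$
namely $0$ and $\gamma$.

For a distribution function $H$, let $R(H)=\int H^2(1-H)\,dx\big/\int H(1-H)\,dx$. This is defined when the denominator is positive and finite.

**Lemma 4.2.** *Let $m=m_n\to\infty$ take every large integer value. Let $H_n$ be random distribution functions such that*

- (a) $\sup_x|H_n(x)-F^m(x)|\to^P0$;
- (b) *$E\{1-H_n(x)\}\le Cm\Lambda(x)$ and $EH_n(x)\le C_p\{m\Lambda(x)\}^{-p}$ for all $x\ge x_0$ and $p\ge1$.*

*Then, for $\gamma<1$, $R(H_n)\to^Pr(\gamma)$ if and only if $F\in\mathcal D(G_\gamma)$.*

*Proof.* Write $u=m\Lambda(x)$, $w(s)=s(1-s)$ and $W=\int w(H_n)\,dx$. Suppose that $R(H_n)\to^Pr$.

The number $R(H_n)$ is the mean of $H_n$ under the probability measure $w(H_n)dx/W$. With probability tending to one, this measure therefore gives mass at least $c$ to each of $\{H_n\le(1+r)/2\}$ and $\{H_n\ge r/2\}$. By (a), there are constants $0<u_0<1<u_1$ such that, with probability tending to one,
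$$
W\le C\int_{u\ge u_0}H_n\,dx,\qquad W\le C\int_{u\le u_1}(1-H_n)\,dx. \tag{7}
$$
For fixed $0<\varepsilon<L$, (a) also gives $W\ge\frac12\int_{\varepsilon\le u\le L}w(e^{-u})dx$ with probability tending to one. This lower bound is deterministic. Taking expectations of the right sides of (7), we obtain
$$
\int_{\varepsilon\le u\le L}w(e^{-u})\,dx\le C_p\,\ell_p(m),\qquad \ell_p(m):=\int_{u\ge u_0}u^{-p}dx<\infty, \tag{8}
$$
$$
\int_{\varepsilon\le u\le L}w(e^{-u})\,dx\le C\int_{u\le u_1}u\,dx . \tag{9}
$$
These hold for all integers $m\ge m_0(\varepsilon,L)$, with constants that do not depend on $\varepsilon$ or $L$.

*Step 1: the upper tail.* Fix $p$ and put $f(m)=\ell_p(m)/m$. For an integer $N$,
$$
m\sum_{j=0}^Nf(2^jm)=\int\sum_{j=0}^N2^{-j}(2^ju)^{-p}\mathbf 1\{2^ju\ge u_0\}\,dx .
$$
The integrand is at most $2u^{-p}$ for $u\ge u_0$, at most $2u_0^{-p-1}u$ for $2^{-N}u_0\le u<u_0$, and zero otherwise. By (8),
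$$
\sum_{j=0}^Nf(2^jm)\le Kf(m),\qquad m\ge m_1(N),
$$
with $K$ independent of $N$.

Take $N\ge2K$. Then $f(2^jm)\le Kf(m)$ for all $j\le N$, and $f(2^jm)\le f(m)/2$ for some $1\le j\le N$. Iterating gives $f(2^jm)\le2K2^{-j/N}f(m)$ for all $j\ge0$.

The integral of $u$ over $\{u_0\le2^ju<2u_0\}$ is at most $Cmf(2^jm)$. Summing over $j$,
$$
\int_{u\le\varepsilon}u\,dx\le C\varepsilon^{1/N}\ell_p(m),\qquad \varepsilon\le u_0,\ m\ge m_1(N). \tag{10}
$$
In particular $EX_1<\infty$.

*Step 2: the lower tail.* The function $S(s)=\int_{\Lambda\le s}\Lambda\,dx$ is now known to be bounded. It is positive for $s>0$, by (b) and the second inequality in (7), since $W>0$ with probability tending to one.

Inequality (9) with $\varepsilon=u_1$ and $L=4u_1$ gives $S(4u_1/m)\le CS(u_1/m)$ for large $m$. Hence $S(2s)\le CS(s)$ for all $s>0$. Thus $S(Ls)\le CL^dS(s)$ for some $d\ge 0$ and all $L\ge1$.

Since $mS(1/m)\le CD(m)$, the set $\{L<u\le2L\}$ has measure at most $CL^dD(m)$. Take $p=d+1$. Then $\int_{u>L}u^{-p}dx\le CD(m)/L$ and $\ell_p(m)\le CD(m)$. Together with (10), this yields
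$$
\lim_{L\to\infty}\limsup_{m\to\infty}\frac1{D(m)}\Big\{\int_{u<1/L}u\,dx+\int_{u>L}u^{-p}dx\Big\}=0. \tag{11}
$$

*Step 3: removing the randomness.* The set $\{1/L\le u\le L\}$ has measure at most $C_LD(m)$. Use (a) on this set, and (b) with (11) outside it. This gives
$$
\int\big|H_n^j(1-H_n)-F^{jm}(1-F^m)\big|\,dx=o_P(D(m)),\qquad j=1,2 .
$$
So $R(H_n)-R(F^m)\to^P0$, and therefore $R(F^m)\to r$.

*Step 4: identifying the limit.* Let $\nu_m$ be the measure on $(0,\infty)$ obtained as the image of $dx/D(m)$ under $x\mapsto m\Lambda(x)$. By (11), every subsequence has a further subsequence along which $\nu_m$ converges vaguely to some $\nu$. Integrals of continuous functions bounded by $C\min(u,u^{-p})$ then converge too.

Put $d_j(t)=\int e^{-jtu}(1-e^{-tu})\nu(du)$. Then $d_1(1)=1$. Since $R(F^{\lfloor tm\rfloor})\to r$, we have $d_2(t)=rd_1(t)$ for all $t>0$.

Let $\psi(t)=t\int ue^{-tu}\nu(du)$, so that $d_j(t)=\int_{jt}^{(j+1)t}\psi(s)\,ds/s$. Differentiation gives
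$$
\psi(3t)-\psi(2t)=r\{\psi(2t)-\psi(t)\}.
$$
Thus $\psi(e^y)$ is $\Pi$-invariant, and Lemma 4.1 yields $\psi(t)=c_1t^\gamma+c_2$. If $\gamma\ne0$, then $r\neq r(0)$, and the identity $d_2=rd_1$ forces $c_2=0$.

By uniqueness of Laplace transforms, $\nu(du)=c\,u^{-\gamma-1}du$ in all cases. The constant $c$ is determined by $d_1(1)=1$, so the whole sequence $\nu_m$ converges. Evaluating it on the interval between $1$ and $1/y$ gives $\{V(my)-V(m)\}/D(m)\to c\,h_\gamma(y)$. Hence $F\in\mathcal D(G_\gamma)$.

Conversely, let $F\in\mathcal D(G_\gamma)$. Then (2) and (6) give $D(m)\sim ca(m)$, relation (11), and $R(F^m)\to r$. Step 3 completes the proof. ∎

For the POT estimator, let $F\in\mathcal D(G_\gamma)$ with $\gamma<1/2$, and put $U(t)=F^{\leftarrow}(1-1/t)$. Define
$$
I_j(t)=jt^j\int_t^\infty U(s)s^{-j-1}ds,\qquad \Delta=I_1-I_2,\qquad g=2-\frac{I_1-U}{\Delta}.
$$
Then $\Delta(t)\sim a(t)/\{(1-\gamma)(2-\gamma)\}$ and $g(t)\to\gamma$. Since $tI_j'=j(I_j-U)$ almost everywhere,
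$$
t\Delta'=g\Delta,\qquad tI_1'=(2-g)\Delta,\qquad U=I_1-(2-g)\Delta . \tag{12}
$$
Represent $X_i=U(Y_i)$, with $Y_i$ standard Pareto.

**Lemma 4.3.** *Let $F\in\mathcal D(G_\gamma)$ with $\gamma<1/2$.*

1. *For admissible $k$, $\sqrt k(\hat\gamma-\gamma_m)\to^dN(0,\sigma^2)$ with $\sigma^2>0$. Moreover $\gamma_t-\gamma_{\lfloor t\rfloor}=O(1/t)$.*
2. *Conditionally on $Y_{n-k,n}=t$, the variable $\sqrt k(\tilde\gamma-g(t))$ converges to a nondegenerate centred normal law as $k,t\to\infty$.*

*Proof.* This is the standard U-statistic argument; compare Bücher and Staud (2024). By (6), the variables $(M_i-V(m))/a(m)$ have bounded moments of some order above two. They converge in law to $G_\gamma$.

The $T_j$ are U-statistics with Lipschitz kernels and means $\mu(jm)$. After normalization they differ from their Hoeffding projections by $O_P(1/k)$. The projected kernels are uniformly Lipschitz and converge pointwise, so their covariances converge. Lyapunov's theorem and the delta method give the limit in part 1.

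By (6), $t\frac d{dt}\int F^{jt}(1-F^t)dx=O(D(t))$ for $j=1,2$. This gives the interpolation bound.

Given $Y_{n-k,n}=t$, the unordered excesses are i.i.d. copies $E_i$ of $U(tY_1)-U(t)$. We have $P_n=k^{-1}\sum E_i$ and $Q_n=k^{-2}\sum_{i<j}\min(E_i,E_j)$. The two kernels have means $I_1-U$ and $I_2-U$. The same argument now proves part 2.

In both cases the derivative of the limiting influence function is a nonconstant polynomial in the limiting distribution function. The variances are therefore positive. ∎

Our examples are the laws of $v(\log Z)$, where $x_0=0$ and
$$
v(y)=\int_0^{\max(y,0)}e^{\gamma s}\{1+\operatorname{Re}\Theta(s)\}\,ds,\qquad |\Theta(s)|\le1\ \text{ for } s\ge0 . \tag{13}
$$

**Lemma 4.4.** *Let $\gamma<1$. Suppose that $\Theta$ is bounded and analytic on $\{\operatorname{Re}s\ge0,\ 0\le\operatorname{Im}s\le1\}$, and that $\Theta(y+i)=O(e^{-Ky})$ for some $K>0$. Then the distribution (13) satisfies $\gamma_t-\gamma=O(t^{-K})$.*

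*Proof.* With $f(s)=\exp(-s-e^{-s})$,
$$
\bar v'(y)=\int_0^\infty e^{\gamma s}\{1+\operatorname{Re}\Theta(s)\}f(s-y)\,ds .
$$
The first term contributes $\Gamma(1-\gamma)e^{\gamma y}$, up to an error smaller than every exponential.

In the term with $\Theta$, move the path to $0\to i\to i+\infty$. For real $s$ and $0\le\sigma\le1$ we have $|f(s+i\sigma)|\le\exp(-s-e^{-s}/2)$. So the vertical segment is negligible, and the horizontal one contributes $O(e^{(\gamma-K)y})$.

Thus $t\mu'(t)=\Gamma(1-\gamma)t^\gamma\{1+O(t^{-K})\}$. Insert this in (3). ∎

**Lemma 4.5.**

1. *Let $0<\kappa<\kappa(\gamma)$ and let $\delta>0$ be small. In the rectangle $\gamma-\delta\le\operatorname{Re}z\le\gamma$, $|\operatorname{Im}z|\le\delta^{-\kappa}$, the only zero of $\chi$ is $\gamma$. On the left side of the rectangle, $|\chi|\ge c\delta^2$. Also $|\chi(z)|\ge c$ if $|\operatorname{Re}z-\gamma|\le\delta$ and $\operatorname{Im}z$ is an odd multiple of $\pi/\log2$.*
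2. *Let $\kappa_0=1/(2\omega-2)$ if $\gamma<0$, and $\kappa_0=2/(\omega-1)$ if $\gamma=0$. In these cases $\chi$ has zeros $\gamma-1/y_j+i\tau_j$ with $y_j,\tau_j\to\infty$ and $\tau_j\le y_j^{\kappa_0+o(1)}$.*

*Proof.* Put $l_1=\log\frac32$ and $l_2=\log2$. Then
$$
\chi(\gamma+w)=(1+r)2^{\gamma+w}\{\varphi(w)-1\},\qquad \varphi(w)=p_1e^{l_1w}+p_2e^{-l_2w},
$$
with $p_1,p_2>0$ and $p_1+p_2=1$. The function $\varphi$ is strictly convex on $\mathbb R$, and $\varphi(0)=\varphi(-\gamma)=1$. For $\gamma\ne0$, the derivative $\varphi'(0)$ thus has the sign of $\gamma$. For $\gamma=0$ it vanishes, since $p_1l_1=p_2l_2$.

*Part 1.* Let $w=\sigma+i\tau$ with $|\sigma|\le\delta$. Write $l_j\tau=2\pi n_j+\theta_j$ with $n_j\in\mathbb Z$ and $|\theta_j|\le\pi$. Put $\varrho=|\theta_1|+|\theta_2|$. Then
$$
\operatorname{Re}\{1-\varphi(w)\}\ge1-\varphi(\sigma)+c\varrho^2 . \tag{14}
$$
The case $|\theta_2|=\pi$ gives the last assertion.

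Near $w=0$ we have $|1-\varphi(w)|\ge c|w|^2$. It remains to treat $\sigma\le0$ and $\tau_0\le|\tau|\le\delta^{-\kappa}$, for a fixed $\tau_0>0$. If $n_1=n_2=0$, then $\varrho\ge c$ and (14) suffices. Otherwise, for any $\omega'>\omega$,
$$
C\varrho\ge|l_2\theta_1-l_1\theta_2|=2\pi|l_2n_1-l_1n_2|\ge c\,\delta^{\kappa(\omega'-1)}. \tag{15}
$$
Take $\omega'$ close to $\omega$.

- If $\gamma>0$, then $1-\varphi(\sigma)\ge c|\sigma|$ and $\varrho>0$. So (14) suffices.
- If $\gamma<0$, then $1-\varphi(\sigma)\ge-C\delta$, while $\varrho^2/\delta\to\infty$ by (15). Again (14) suffices.
- If $\gamma=0$, then $1-\varphi(\sigma)\ge-C\delta^2$. So (14) suffices unless $\varrho=O(\delta)$. In that case $\varphi(w)-1=i(p_1\theta_1-p_2\theta_2)+O(\delta^2)$. The pair $(p_1,p_2)$ is proportional to $(l_2,l_1)$, so (15) shows that the first term is of larger order than $\delta^2$.

*Part 2.* By the definition of $\omega$, there are $\tau\to\infty$ with $\theta_2=0$ and $0<|\theta_1|\le\tau^{1-\omega+o(1)}$. For small $\zeta$, the equation $\varphi(i\tau+\zeta)=1$ reads
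$$
i\theta_1=\log\big[1-p_1^{-1}e^{-l_1\zeta}\{\varphi(\zeta)-1\}\big].
$$
The right side has real Taylor coefficients.

If $\gamma<0$, it has a simple zero at the origin. There is then a solution with $\operatorname{Re}\zeta=O(\theta_1^2)$. This real part is negative: $|\varphi(w)|<1$ for $0<\operatorname{Re}w<-\gamma$, and $\varphi(i\tau')\ne1$ for real $\tau'\ne0$.

If $\gamma=0$, the zero is double. There are then two solutions $\zeta\sim\pm c(-i\theta_1)^{1/2}$, and one has negative real part. In both cases put $y=-1/\operatorname{Re}\zeta$. ∎

**Proof of Theorem 2.1.** Let $H_n$ be the empirical distribution function of the block maxima, and let $N=kH_n$. Counting subsets gives
$$
T_2-T_1=\int\frac{N(k-N)}{k(k-1)}dx,\qquad T_3-T_2=\int\frac{N(N-1)(k-N)}{k(k-1)(k-2)}dx .
$$
So the ratio in (1) equals $\{kR(H_n)-1\}/(k-2)$.

Condition (a) of Lemma 4.2 holds because the block maxima are i.i.d. Condition (b) holds because $EH_n=e^{-m\Lambda}$. This proves the equivalence of 1, 3 and 4. For 2, apply the lemma to the deterministic functions $H_n=F^n$, noting that $R(F^m)=r(\gamma_m)$. ∎

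**Proof of Theorem 2.2.** We apply Lemma 4.2 to $F^\theta$, which is in $\mathcal D(G_\gamma)$ exactly when $F$ is. Let $F_m$ be the distribution function of $M_1$, and put $u=-m\theta\log F(x)$.

By mixing, $H_n(x)$ and $H_n(x-)$ have variance $O(1/k)$, uniformly in $x$. Monotonicity and a finite grid of quantiles give $\sup|H_n-F_m|\to^P0$, and (a) follows. Also $1-F_m\le m(1-F)\le u/\theta$.

For the second bound in (b) we may assume that $u$ is large. Put $l=\lceil m/\sqrt u\rceil$. Since $u\le Cm$, we have $l\ge c\sqrt u$. The definition of $\theta$ then gives $F_l(x)\le1/2$. A block contains $j\asymp\sqrt u$ sub-blocks of length $l$, separated by gaps of length $l$. Hence
$$
F_m(x)\le2^{-j}+j\alpha(l)\le C_pu^{-p}.
$$
At $x=x_0$ this gives $kF_m(x_0)\to0$, so truncation is again harmless. ∎

**Proof of Proposition 2.1.** We work without truncation. The difference $V(2t)-V(t)$ is constant, while $V(\sqrt2\,t)-V(t)$ oscillates. So (2) fails for every $\gamma$.

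The variables $\xi_i=M_i-\log m$ differ from i.i.d. Gumbel variables by at most $1/20$. Hence $T_j-\mu(jm)\to^P0$. Since $\mu(2t)-\mu(t)=\log2$, we get $\hat\gamma^*\to^P0$.

For $|\gamma|\le1/2$ one has $G_\gamma'(z)\le C(1+|z|)^{-2}$. To see this, put $s=-\log G_\gamma(z)$, so that $G_\gamma'(z)=s^{1+\gamma}e^{-s}$. Then $|z|s^{(1+\gamma)/2}\le4$ for $s\le1$, and $|z|\le s$ for $s\ge1$. With scale $a$ and location $b$, the density at $\xi$ is therefore at most $Ca/(a+|\xi-b|)^2$.

The following statements hold with probability tending to one. The maximal average log-likelihood of the $\xi_i$ is at least $-C$, by comparison with the standard Gumbel law. Since the density is at most $C/a$, the fitted $a$ is bounded above.

At least half of the $\xi_i$ lie in a fixed interval $[-K,K]$. If $|b|>K+1$, use the bound $Ca/(|b|-K)^2$ for $\lceil k/2\rceil$ of them and $C/a$ for the rest. The average log-likelihood is then at most $C-\log(|b|-K)$. So the fitted $b$ is bounded too.

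Finally, the fitted parameters satisfy $a+\gamma(\xi_i-b)>0$ for all $i$. Since $\max\xi_i\to^P\infty$ and $\min\xi_i\to^P-\infty$, the fitted shape tends to zero. ∎

**Proof of Theorem 2.3.** By Theorem 2.1, either side of parts 1 and 2 implies $F\in\mathcal D(G_\gamma)$. Both parts then follow from Lemma 4.3, because $m_n$ takes all large integer values.

In part 3, the expansion of $\mu$ implies $\gamma_t-\gamma=O(t^\rho)$ by (3).

For the converse, suppose first that $|\mathcal L\bar v(y)|\le Ce^{sy}$ on $\mathbb R$, for some $s\in(0,\gamma)$. By strict convexity, $\Pi$ multiplies $e^{sy}$ by a constant less than one. So the series $\sum_{j\ge0}\Pi^j(\Pi\bar v-\bar v)$ converges locally uniformly and is $O(e^{sy})$. The limit of $\Pi^j\bar v$ is therefore continuous, nonnegative and invariant. Lemma 4.1 gives
$$
\bar v(y)=ce^{\gamma y}+O(e^{sy}),\qquad y\to\infty .
$$
Here $c>0$, since $\mu$ is regularly varying with index $\gamma$.

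By (5), Lemma 4.3 and the regular variation of $D$, the supposition holds for every $s\in(\gamma+\rho,\gamma)$. Hence $D(t)=O(t^\gamma)$. It then also holds for $s=\gamma+\rho$. ∎

**Proof of Theorem 3.1.** Let $k'$ be the sequence used by POT. Put $t_n=n/k'$ and $Y=Y_{n-k',n}$.

The conditional limit in Lemma 4.3 is nondegenerate. So an error $O_P(k^{-1/2})$ forces $k=O(k')$, and then $g(Y)-\gamma=O_P(k^{-1/2})$. Moreover $t_n=O(m)$, so $k^{-1/2}=O(A(t_n))$.

Put $\eta=k'^{-1/2}$. The variable $(Y/t_n-1)/\eta$ is asymptotically standard normal. Each of the intervals
$$
t_n[1-2\eta,\,1-\eta],\qquad t_n[1+\eta,\,1+2\eta]
$$
thus contains $Y$ with probability bounded away from zero. For large $n$, each therefore contains a point at which $|g-\gamma|\le Ck^{-1/2}$.

Between these two points, $I_1$ and $\Delta$ vary by $O(\eta\Delta)$, by (12), and $U$ is monotone. The definition of $g$ shows that $g-\gamma=O(k^{-1/2})$ on the whole interval between them. Since $t_{n+1}\le t_n(1+1/n)$, these intervals cover a half-line. Hence
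$$
g(t)-\gamma=O(A(t)).
$$

Let $\rho\le0$ be the index of $A$. By (12), $\Delta(ty)=\Delta(t)y^\gamma\exp\int_t^{ty}(g-\gamma)\,ds/s$. Potter's bounds give, for any $\delta>0$ and $t,ty\ge t_0$,
$$
\Big|\frac{\{2-g(ty)\}\Delta(ty)}{\Delta(t)}-(2-\gamma)y^\gamma\Big|\le CA(t)\,y^\gamma\max(y^\delta,y^{\rho-\delta}).
$$
Insert this in the last two identities of (12). With $a_1=(1-\gamma)(2-\gamma)\Delta$ and some $K$,
$$
\Big|\frac{U(ty)-U(t)}{a_1(t)}-h_\gamma(y)\Big|\le CA(t)\max(y^{1/2},y^{-K}). \tag{16}
$$

Next, $U(s)\le V(s)\le U(s+1)$. By (16) and $1/s=O(A(s))$, it follows that $V(s)-U(s)=O(a_1(s)A(s))$. So (16) holds for $V$ as well, after enlarging $K$. This gives Condition 3.1.

Enlarging $K$ once more, the bound for $V$ also covers $ty<t_0$. Indeed, there $V(ty)$ is bounded and $t<t_0/y$. Now put $y=jZ$ and take expectations:
$$
\frac{\mu(jt)-V(t)}{a_1(t)}=Eh_\gamma(jZ)+O(A(t)),\qquad j=1,2,3 .
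$$
Thus $\gamma_t-\gamma=O(A(t))$, and Theorem 2.3 applies. ∎

**Proof of Theorem 3.2.** Take $x_0$ to be a large integer. Let $e(x)$ be the rounding error. It is bounded and periodic, with mean zero.

Rounding commutes with maxima. So it changes $T_j$ by a U-statistic with a bounded kernel and mean $\int e\,dF^{jm}$. The fluctuation of this statistic is $O_P(k^{-1/2})$, which is $o_P(a(m)k^{-1/2})$.

For the mean we use the classical argument behind Sheppard's corrections. Integrate by parts $p$ times, using bounded periodic primitives of $e$. The terms at $x_0$ are exponentially small in $t=jm$. The remaining integral is at most
$$
C\int|\partial_x^{p+1}F^t|\,dx\le C\int x^{-p-1}(1+t\Lambda)^{p+1}e^{-t\Lambda}dx .
$$
For $x\le t^{\gamma/2}$ we have $t\Lambda\ge t^{1/3}$ eventually. The range $x>t^{\gamma/2}$ contributes $O(t^{-p\gamma/2})$. Since $p$ is arbitrary, the mean is $o(k^{-1/2})$.

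The normalized estimators are smooth functions of $(T_j-V(m))/a(m)$, $j\le3$, near the limit of this vector. This proves part 1.

For part 2 we may decrease $\alpha$ and assume $\gamma/(1+2\gamma)<\alpha\le1/3$. The rounded law is in $\mathcal D(G_\gamma)$. If POT attained $n^{-\alpha}$, Theorem 3.1 would give Condition 3.1 with $A(t)=t^\rho$ and $\rho<-\gamma$. The jumps of the rounded $V$ at $t$ would then be $O(a(t)t^\rho)=o(1)$. But it has jumps of size at least one at arbitrarily large $t$. ∎

**Proof of Theorem 3.3.** Use (13) with $\Theta(s)=e^{iBs^2}$, where $B>0$. Lemma 4.4 gives $\gamma_t-\gamma=O(t^{-2B})$. So $F\in\mathcal D(G_\gamma)$ by Theorem 2.1. If $2B\ge\alpha/(1-2\alpha)$, BM attains $n^{-\alpha}$ by Theorem 2.3.

*The POT bias.* Extend a weight $J$ by zero beyond $1$. Write $X_i=v(\log Z_i)$ and $x=\log(n/k)$. Put $N(s)=\#\{i\le n:\log Z_i>x+s\}$. Then
$$
L_n(J)=\int J(N(s)/k)\,v'(x+s)\,ds .
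$$
With probability tending to one, the integrand vanishes for $s<-1$. For $s\ge-1$, the binomial law gives
$$
E|N(s)/k-e^{-s}|\le C\eta e^{-s/2},\qquad \eta=k^{-1/2}+k/n .
$$
A discontinuity $s_0$ of $J$ lies between $N(s)/k$ and $e^{-s}$ with probability at most $\min\{1,C\eta e^{-s/2}/|e^{-s}-s_0|\}$. Integrating these bounds against $e^{\gamma s}$, we obtain
$$
e^{-\gamma x}L_n(J)=\lambda_J(\gamma)+\operatorname{Re}\{e^{iBx^2}\Phi(x)\}+O_P(\eta^{1/2}), \tag{17}
$$
where
$$
\Phi(z)=\int_0^\infty J(e^{-s})e^{\gamma s+iBs^2+2iBzs}\,ds .
$$
Since $|J(e^{-s})|e^{\gamma s}\le Ce^{-s/2}$, the function $\Phi$ is bounded and analytic on $\operatorname{Im}z\ge-2b$, where $b=1/(16B)$.

Suppose that $\bar\gamma-\gamma=O_P(n^{-\varepsilon})$. Take $J=\lambda_{J_2}(\gamma)J_1-\lambda_{J_1}(\gamma)J_2$. Then $J\ne0$ in $L^1$ and $\lambda_J(\gamma)=0$. The estimating equation, with (17) for $J_1$ and $J_2$, gives $e^{-\gamma x}L_n(J)=O_P(n^{-\varepsilon})$. Hence, for some $\delta>0$,
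$$
\operatorname{Re}\{e^{iBx^2}\Phi(x)\}=O(e^{-\delta x}) \tag{18}
$$
at the points $x_n=\log(n/k_n)$.

Every large $x$ is within $1/n\le e^{-x_n}$ of some $x_n$, and the left side of (18) has derivative $O(x)$. So (18) holds as $x\to\infty$ through the reals, with a smaller $\delta$.

*Such decay is impossible.* The function
$$
\Psi(z)=\Phi(z)+e^{-2iBz^2}\,\overline{\Phi(\bar z)}
$$
is bounded and analytic on the half-strip $\operatorname{Re}z\ge0$, $-2b\le\operatorname{Im}z\le0$. By (18) it decays exponentially along the upper edge. The two-constants theorem, applied to translates of a fixed rectangle, shows that $\Psi(x-ib)$ decays exponentially too.

On that line the second term of $\Psi$ is $O(e^{-4Bbx})$. So $\Phi(x-ib)$ decays exponentially as $x\to\infty$, and
$$
\int_{\mathbb R}\frac{\log|\Phi(x-ib)|}{1+x^2}\,dx=-\infty .
$$
A bounded analytic function on a half-plane whose logarithmic integral over the boundary diverges is identically zero [Koosis (1988), Chapter III]. Fourier uniqueness now gives $J=0$ almost everywhere, a contradiction. ∎

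**Proof of Theorem 3.4, part 1.** Theorem 2.1 gives $F\in\mathcal D(G_\gamma)$. Since $\sigma^2>0$ in Lemma 4.3, both $k^{-1/2}$ and $\gamma_m-\gamma$ are $O(n^{-\alpha})$. By (5) and the interpolation bound, $\mathcal L\bar v(y)=O(e^{(\gamma-2\eta)y})$ as $y\to\infty$, for some $\eta>0$.

*Step 1: analytic continuation.* The transform $\hat v(z)=\int e^{-zy}dv(y)$ has abscissa of convergence $\gamma$. Put $\Xi(z)=\hat v(z)\chi(z)/z$. By Fubini's theorem,
$$
\Gamma(1-z)\,\Xi(z)=\int_{\mathbb R}e^{-zy}\mathcal L\bar v(y)\,dy,\qquad \gamma<\operatorname{Re}z<1 .
$$
The right side is bounded and analytic on $\gamma-\eta\le\operatorname{Re}z\le3/4$. So $\Xi$ continues to this strip, and Stirling's formula gives $|\Xi(z)|\le Ce^{2|\operatorname{Im}z|}$.

The function $\chi(z)/z$ has a simple zero at $\gamma$, so $\hat v$ has at most a simple pole there. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence. The pole is therefore present, with a residue $c_0>0$.

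For small $\delta$ it follows that $|\hat v|\le C/\delta$ and $|\Xi|\le C/\delta$ on the line $\operatorname{Re}z=\gamma+\delta$. Apply the three-lines theorem to $\Xi(z)e^{(z-i\tau)^2}$, between this line and $\operatorname{Re}z=\gamma-\eta$. For $|\operatorname{Re}z-\gamma|\le\delta$ and $\operatorname{Im}z=\tau$, this gives $|\Xi(z)|\le C\delta^{-1}e^{4\delta|\tau|/\eta}$. Hence
$$
|\Xi(z)|\le C/\delta\qquad\text{for }|\operatorname{Re}z-\gamma|\le\delta,\ |\operatorname{Im}z|\le1/\delta . \tag{19}
$$

*Step 2: smoothing.* Fix $0<\kappa<\kappa(\gamma)$ and a small $\varepsilon>0$. For large $x$ put $\delta=x^{\varepsilon-1}$. Let $T$ be the largest odd multiple of $\pi/\log2$ not exceeding $\delta^{-\kappa}$, and put $s=x^\varepsilon/T$. The convolution of $dv$ with $N(0,s^2)$ has density
$$
f(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma+\delta}\hat v(z)e^{zy+s^2z^2/2}\,dz .
$$
Let $|y-x|\le10$. Move the part $|\operatorname{Im}z|\le T$ of the path to $\operatorname{Re}z=\gamma-\delta$. By Lemma 4.5, only the pole at $\gamma$ is crossed. By the same lemma and (19), $|\hat v|$ is bounded by a power of $x$ on the new path.

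On the left segment the exponential factor is $O(e^{\gamma y-x^\varepsilon})$. On the rest of the path it is $O(e^{\gamma y+x^\varepsilon-s^2\tau^2/2})$, where $|\tau|=|\operatorname{Im}z|\ge T$ and $s^2T^2=x^{2\varepsilon}$. Both contributions are smaller than $e^{\gamma y}$ times any power of $x$. Thus
$$
f(y)=c_0e^{\gamma y}\{1+O(s^2)\}.
$$

*Step 3: removing the smoothing.* Let $I\subset[x,x+2]$ be an interval. Let $I^+$ and $I^-$ be obtained by enlarging and shrinking it by $s\log x$ at each end. Positivity gives
$$
\{1-O(x^{-1})\}\,dv(I)\le\int_{I^+}f .
$$
In particular, $dv([y,y+1])\le Ce^{\gamma y}$ for all $y$. This bound and the Gaussian tail estimate give
$$
\int_{I^-}f\le dv(I)+O(e^{\gamma x}/x).
$$
So $dv(I)=c_0\int_Ie^{\gamma y}dy+O(e^{\gamma x}s\log x)$, where $s\asymp x^{\varepsilon-\kappa(1-\varepsilon)}$.

Since $\varepsilon$ and $\kappa$ are arbitrary, for every $\kappa<\kappa(\gamma)$ we have
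$$
V(ty)-V(t)=c_0t^\gamma\{h_\gamma(y)+O((\log t)^{-\kappa})\},
$$
uniformly in $1\le y\le4$. This is Condition 3.1.

Summing over consecutive ranges extends the expansion to all $y\ge1$, with an extra factor $y^{1/2}$ in the error. The same expansion holds for $U$, since $V(t-1)\le U(t)\le V(t)$. Hence $g(t)-\gamma=O((\log t)^{-\kappa})$. Lemma 4.3 with $k=\lfloor\sqrt n\rfloor$ gives the rate for POT. ∎

**Proof of Theorem 3.4, part 2.** We use (13) with
$$
\Theta(s)=\sum_{j\ge1}2^{-j}e_j(s)e^{i\tau_js},
$$
for one of two choices of the envelopes $e_j$.

*Case $\kappa(\gamma)=1$.* Take $y_j=2^{j^2}$, $\tau_j=jy_j$ and $e_j(s)=e^{-(s-y_j)^2}$. For every $K$,
$$
|\Theta(y+i)|\le C\sum_j2^{-j}e^{-(y-y_j)^2-jy_j}\le C_Ke^{-Ky}.
$$
Lemma 4.4 gives $\gamma_t-\gamma=O(t^{-K})$ for every $K$.

*Case $\kappa(\gamma)<1$.* Take the zeros in Lemma 4.5, part 2. Pass to a subsequence with $y_j\ge1$, $\tau_j\ge2^{j^2}$ and $\tau_{j+1}\ge2\tau_j$. Put $e_j(s)=e^{-s/y_j}$.

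The operator $\mathcal L$ annihilates constants, the function $h_\gamma(e^y)$, and $e^{zy}$ whenever $\chi(z)=0$. So $\mathcal Lv$ is bounded and vanishes on $[0,\infty)$. Therefore
$$
\mathcal L\bar v(\log t)=O(P(tZ<1))=O(e^{-t}).
$$
Since $D(t)\ge ce^{-t/2}$ for large $t$, (5) gives $\gamma_t-\gamma=O(e^{-t/2})$.

In both cases, Theorems 2.1 and 2.3 show that $F\in\mathcal D(G_\gamma)$ and that BM attains every rate $n^{-\alpha}$ with $\alpha<1/2$. In both cases $\tau_j\le y_j^{\kappa(\gamma)+o(1)}$.

Let $\beta\ge0$ be a nonzero smooth function supported in $(0,1)$. Consider
$$
B_j=\int\beta(s)e^{-i\tau_js}e^{-\gamma(y_j+s)}v'(y_j+s)\,ds .
$$
The component of $1+\operatorname{Re}\Theta$ with frequency $\tau_j$ contributes at least $c2^{-j}$ in modulus. All other frequencies are at distance at least $\tau_j/2$ from $\tau_j$, and the envelopes have uniformly bounded derivatives. Their total contribution is thus $O(1/\tau_j)$. So $|B_j|\ge c2^{-j}=\tau_j^{-o(1)}$ for large $j$.

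Suppose that Condition 3.1 holds with $A(t)=(\log t)^{-\kappa}$. Then $a(t)=O(t^\gamma)$, and
$$
v(y_j+s)-v(y_j)=a(e^{y_j})h_\gamma(e^s)+O(e^{\gamma y_j}y_j^{-\kappa}),\qquad 0\le s\le1 .
$$
Integration by parts gives $B_j=O(\tau_j^{-1}+\tau_jy_j^{-\kappa})$. For $\kappa>\kappa(\gamma)$ this is at most a negative power of $\tau_j$, a contradiction.

Finally, Theorem 3.1 with $k=\lceil(\log n)^{2\kappa}\rceil$ shows that POT does not attain $(\log n)^{-\kappa}$. ∎
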